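\documentclass{article}
\usepackage{latexsym,amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\acro}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\ax}[1]{\textbf{#1}}
\newenvironment{proof}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}
  {\hspace*{\fill}$\Box$\end{trivlist}}

\begin{document}
\title{A Direct Completeness Proof for Epistemic Coalition Logic
  with Group Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  {\AA}gotnes and Alechina proved weak completeness for coalition logic
  with finitely many S5 agents and operators for common knowledge,
  distributed knowledge, or both. We give one short, self-contained proof
  of all three results. From a consistent formula we build a finite model
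  in a single step, by splitting the truth value of each epistemic
  subformula into shares held by the agents concerned. The proof needs no
  filtration, pseudomodels or unravelling, and the number of states is at
  most exponential in the length of the formula.
\end{abstract}

\section{Introduction}

Pauly's \emph{Coalition Logic} \cite{pauly} describes what groups of
agents can achieve, with formulas $[G]\phi$ saying that the coalition $G$
can force an outcome satisfying $\phi$. Following van der Hoek and
Wooldridge \cite{hw}, it is often combined with the operators $K_i$, $C_G$
and $D_G$ for individual, common and distributed knowledge \cite{fhmv}.
One can then say, for example:
\begin{itemize}
\item $[G]\phi \wedge \neg D_G[G]\phi$: $G$ can force $\phi$, but its
  members would not know this even if they combined their information;
\item $D_G\phi \rightarrow [G]C_G\phi$: if $\phi$ is distributed knowledge
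  in $G$, then $G$ can make it common knowledge.
\end{itemize}

{\AA}gotnes and Alechina \cite{aa11,aa19} showed that the axioms of
coalition logic together with the usual epistemic axioms are complete,
whether the language has common knowledge, distributed knowledge or both.
The common knowledge case has since been formalised in Lean \cite{lean}.
The argument in \cite{aa11} starts from an infinite canonical structure
and filtrates it. When distributed knowledge is present, the result is
only a \emph{pseudomodel}, in which the relation for $D_G$ need not be the
intersection of the individual relations. An unravelling theorem from
epistemic logic \cite{fhmv,wa13} is invoked to repair this, and the
coalitions' powers are then lifted to the new states. Each of the three
structures needs its own effectivity functions and its own check of
playability.

The epistemic part of this argument has known alternatives. W\'ang and
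{\AA}gotnes \cite{wa20} avoid the unravelling and folding steps by taking
canonical paths as the states of an infinite model. Another approach, the
\emph{copying} method (see \cite{gp}), corrects intersections by making
labelled copies of each state. Closest to the present paper is the passage
from semi-standard to standard frames by Balbiani and van Ditmarsch
\cite[Section 6]{bd}, which, as we recall it, uses labels indexed by groups
and agents that are added modulo~$2$. The parity idea below should be
credited to that line of work. These results concern languages without
coalition operators.

In this paper we construct a single model, check playability once, and
prove a single truth lemma. Three choices make this possible.
\begin{itemize}
\item Parity is applied directly to the truth values of subformulas. Each
  member of $G$ sees one bit for $D_G\psi$, and these bits add up to the
  truth value of $D_G\psi$, as in additive secret sharing. The relations
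  are equivalence relations by definition, and no pseudomodel is needed.
\item Sets of states are translated into formulas by a map that preserves
  the Boolean operations. The playability conditions then become instances
  of the coalition axioms. This adapts the filtrated effectivity function
  of \cite{aa11}, but needs no underlying canonical effectivity function
  and no separate clause for the grand coalition.
\item One fact about \emph{local} formulas (cf.\ \cite{emm}) gives the
  difficult direction of the truth lemma for $K_i$, $D_G$ and $C_G$
  together. The plain set of subformulas suffices, with no further closure
  conditions.
\end{itemize}
Building a model from consistent conjunctions, and applying the induction
rule to a disjunction of them, are standard techniques \cite{kp,hm}. Apart
from propositional logic and elementary reasoning in normal modal logic,
the only result we assume is Lindenbaum's lemma.

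Section \ref{sec:background} fixes the languages and their semantics.
Section \ref{sec:completeness} presents the axiomatisations and proves
completeness for all three at once, and Section \ref{sec:conclusions}
concludes.

\section{Background}
\label{sec:background}

The logics and models are those of \cite{aa11}. The symbols $\top$, $\bot$,
$\vee$, $\rightarrow$ and $\leftrightarrow$ are the usual abbreviations.
An empty conjunction is $\top$ and an empty disjunction is $\bot$.

\subsection{Coalition Logic}

Fix a set $\Theta$ of atomic propositions and a finite set $N$ of agents.
Subsets of $N$ are called \emph{coalitions}. An \emph{effectivity function}
on a set $S$ assigns to each coalition $G$ a family $e(G)$ of subsets of
$S$. It is \emph{truly playable} \cite{pauly,gjt} if, for all coalitions
$G,H$ and all $Y,Z \subseteq S$:
\begin{description}
\item[E1] $\emptyset \notin e(G)$;
\item[E2] $S \in e(G)$;
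\item[E3] if $S \setminus Y \notin e(\emptyset)$, then $Y \in e(N)$;
\item[E4] if $Y \in e(G)$ and $Y \subseteq Z$, then $Z \in e(G)$;
\item[E5] if $Y \in e(G)$, $Z \in e(H)$ and $G \cap H = \emptyset$, then
  $Y \cap Z \in e(G \cup H)$;
\item[E6] $e(\emptyset)$ has a member that is minimal under inclusion.
\end{description}
A \emph{coalition model} $\tuple{S,E,V}$ consists of a non-empty set $S$ of
states and, for each $w \in S$, a truly playable effectivity function
$E(w)$ on $S$ and a set $V(w) \subseteq \Theta$.

\subsection{Adding Knowledge Operators}

The formulas of \acro{CLCD} are given by
\[\phi ::= p \mid \neg\phi \mid \phi \wedge \phi \mid [H]\phi \mid K_i\phi
  \mid C_G\phi \mid D_G\phi\]
with $p \in \Theta$, $i \in N$, and $G,H$ coalitions, $G$ non-empty.
Omitting $D_G$ gives \acro{CLC}, and omitting $C_G$ gives \acro{CLD}. We
abbreviate $\bigwedge_{i \in G}K_i\phi$ by $E_G\phi$. The \emph{length}
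$|\phi|$ is the number of occurrences of atomic propositions, connectives
and modal operators in $\phi$, where $D_G$ counts as $|G|$ symbols.

A \emph{model} $M = \tuple{S,E,(\sim_i)_{i \in N},V}$ is a coalition model
with an equivalence relation $\sim_i$ on $S$ for each agent. For non-empty
$G$, let ${\sim_G} = \bigcap_{i \in G}{\sim_i}$, and let $\approx_G$ be the
transitive closure of $\bigcup_{i \in G}{\sim_i}$. Both are equivalence
relations. Writing $\phi^M$ for $\{w \in S : M,w \models \phi\}$, truth is
defined by the Boolean clauses and
\[\begin{array}{lcl}
M,w \models p & \mbox{iff} & p \in V(w)\\
M,w \models [G]\phi & \mbox{iff} & \phi^M \in E(w)(G)\\
M,w \models K_i\phi & \mbox{iff} &
  \mbox{the $\sim_i$-class of $w$ is contained in $\phi^M$}\\
M,w \models D_G\phi & \mbox{iff} &
  \mbox{the $\sim_G$-class of $w$ is contained in $\phi^M$}\\
M,w \models C_G\phi & \mbox{iff} &
  \mbox{the $\approx_G$-class of $w$ is contained in $\phi^M$.}
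\end{array}\]
We write $\models \phi$ if $\phi$ is true at every state of every model.

\section{Completeness of Coalition Logic with Common and Distributed
  Knowledge}
\label{sec:completeness}

Figure \ref{fig:ax} lists the axioms and rules of \cite{aa11}. The system
$CLC$ consists of the first three blocks, $CLD$ of the first two and the
last, and $CLCD$ of all four. Throughout this section $L$ is any one of the
three systems. Formulas belong to its language, and $\vdash$ and
consistency refer to $L$.

\begin{figure}[ht]
\centering
\begin{tabular}{ll}
\hline
\ax{Prop} & all instances of propositional tautologies\\
\ax{MP} & from $\phi$ and $\phi \rightarrow \psi$ infer $\psi$\\
\ax{G1} & $\neg[G]\bot$\\
\ax{G2} & $[G]\top$\\
\ax{G3} & $\neg[\emptyset]\neg\phi \rightarrow [N]\phi$\\
\ax{G4} & $[G](\phi \wedge \psi) \rightarrow [G]\psi$\\
\ax{G5} & $[G]\phi \wedge [H]\psi \rightarrow [G \cup H](\phi \wedge \psi)$,
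  for $G \cap H = \emptyset$\\
\ax{RG} & from $\phi \leftrightarrow \psi$ infer
  $[G]\phi \leftrightarrow [G]\psi$\\
\hline
\ax{K} & $K_i(\phi \rightarrow \psi) \rightarrow
  (K_i\phi \rightarrow K_i\psi)$\\
\ax{T} & $K_i\phi \rightarrow \phi$\\
\ax{4} & $K_i\phi \rightarrow K_iK_i\phi$\\
\ax{5} & $\neg K_i\phi \rightarrow K_i\neg K_i\phi$\\
\ax{RN} & from $\phi$ infer $K_i\phi$\\
\hline
\ax{C1} & $E_G\phi \leftrightarrow \bigwedge_{i \in G}K_i\phi$\\
\ax{C2} & $C_G\phi \rightarrow E_G(\phi \wedge C_G\phi)$\\
\ax{RC} & from $\phi \rightarrow E_G(\phi \wedge \psi)$ infer
  $\phi \rightarrow C_G\psi$\\
\hline
\ax{DK} & $D_G(\phi \rightarrow \psi) \rightarrow
  (D_G\phi \rightarrow D_G\psi)$\\
\ax{DT} & $D_G\phi \rightarrow \phi$\\
\ax{D4} & $D_G\phi \rightarrow D_GD_G\phi$\\
\ax{D5} & $\neg D_G\phi \rightarrow D_G\neg D_G\phi$\\
\ax{D1} & $K_i\phi \leftrightarrow D_{\{i\}}\phi$\\
\ax{D2} & $D_G\phi \rightarrow D_H\phi$, for $G \subseteq H$\\
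\hline
\end{tabular}
\caption{Axioms and rules of $CLC$, $CLD$ and $CLCD$.}
\label{fig:ax}
\end{figure}

\begin{lemma}[Soundness]
\label{lem:sound}
If $\vdash \phi$, then $\models \phi$.
\end{lemma}
\begin{proof}
  \ax{G1}--\ax{G5} are valid by E1--E5, and \ax{RG} preserves validity
  because the truth of $[G]\phi$ depends on $\phi$ only through $\phi^M$.
  The S5 principles hold because $\sim_i$ and $\sim_G$ are equivalence
  relations. \ax{D1}, \ax{D2}, \ax{C1} and \ax{C2} follow from the
  definitions. If the premise of \ax{RC} is valid, then every $\sim_i$-step
  with $i \in G$ from a state satisfying $\phi$ leads to a state satisfying
  $\phi \wedge \psi$. By induction so does every non-empty sequence of such
  steps, and the conclusion is valid.
\end{proof}

\subsection{Local Formulas}

By a \emph{group} we mean a non-empty coalition if $L$ is $CLD$ or $CLCD$,
and a singleton if $L$ is $CLC$. In the latter case we read $D_{\{i\}}$ as
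$K_i$, so that the last block of Figure \ref{fig:ax}, restricted to groups,
consists of theorems of $CLC$. In all three systems, then, $D_G$ is
available for every group $G$. It is a normal modality, since \ax{DK} holds
and necessitation follows from \ax{RN}, \ax{D1} and \ax{D2}. In particular
it is monotone and commutes with conjunction.

For a group $G$, call $\theta$ \emph{$G$-local} if
$\vdash \theta \rightarrow D_G\theta$. By \ax{D1}, $\theta$ is
$\{i\}$-local iff $\vdash \theta \rightarrow K_i\theta$.

\begin{lemma}
\label{lem:local}
The $G$-local formulas are closed under Boolean combinations and provable
equivalence, and they include the $H$-local formulas for every group
$H \subseteq G$.
\end{lemma}
\begin{proof}
  Normality takes care of $\top$, conjunction and provable equivalence, and
  \ax{D2} gives the last claim. If $\theta$ is $G$-local, then each formula
  in the list
  \[\neg\theta, \qquad \neg D_G\theta, \qquad D_G\neg D_G\theta, \qquad
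    D_G\neg\theta\]
  provably implies the next: by \ax{DT}, by \ax{D5}, and by monotonicity
  applied to $\vdash \neg D_G\theta \rightarrow \neg\theta$. So $\neg\theta$
  is $G$-local.
\end{proof}

\subsection{The Model}

Fix a consistent formula $\phi$, and let $\Sigma$ be its set of
subformulas. For $s : \Sigma \rightarrow \{0,1\}$ put
\[\phi_s \;=\; \bigwedge_{s(\sigma)=1}\sigma \;\wedge
  \bigwedge_{s(\sigma)=0}\neg\sigma.\]
Call $s$ a \emph{type} if $\phi_s$ is consistent. From now on $s$ and $t$
range over types. For $\sigma \in \Sigma$ we have $s(\sigma)=1$ iff
$\vdash \phi_s \rightarrow \sigma$. Distinct types have incompatible
formulas, and by disjunctive normal form every Boolean combination $\beta$
of members of $\Sigma$ satisfies
\begin{equation}
\label{eq:dnf}
\vdash \beta \leftrightarrow
  \bigvee\{\phi_s : {}\vdash \phi_s \rightarrow \beta\}.
\end{equation}
In particular the disjunction of all the $\phi_s$ is provable, and
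$s(\phi)=1$ for some type $s$.

A \emph{secret} is a pair $(H,\sigma)$ with $\sigma \in \Sigma$, of one of
the forms
\[(H,\,D_H\psi), \qquad (\{i\},\,K_i\psi), \qquad
  (\{i\},\,C_G\psi) \mbox{ with } i \in G.\]
In each case $\sigma$ is $H$-local, by \ax{D4}, \ax{4} and \ax{C2}
respectively. For a group $G$ let
\[\Sigma_G = \{\sigma : (H,\sigma) \mbox{ is a secret for some }
  H \subseteq G\}.\]
By Lemma \ref{lem:local}, every member of $\Sigma_G$ is $G$-local.

\begin{definition}[The Model $M$]
\label{def:model}
A \emph{state} is a pair $(s,x)$, where $s$ is a type and $x$ assigns a bit
$x_i(H,\sigma)$ to every secret $(H,\sigma)$ and every $i \in H$, so that
\begin{equation}
\label{eq:share}
\sum_{i \in H} x_i(H,\sigma) \equiv s(\sigma) \pmod 2
\qquad \mbox{for every secret } (H,\sigma).
\end{equation}
Let $S$ be the set of states, and let $x_i$ denote the list of bits that
$x$ assigns to agent $i$. Since each $H$ is non-empty, every type $s$ is
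the first component of some state. Choose one such state $w_s$, and choose
a maximal consistent set $\Gamma_s$ containing $\phi_s$. For
$Y \subseteq S$ put
\[Y^\flat = \bigvee\{\phi_t : w_t \in Y\}.\]
Define $M = \tuple{S,E,(\sim_i)_{i \in N},V}$ by
\[\begin{array}{lcl}
(s,x) \sim_i (t,y) & \mbox{iff} & x_i = y_i\\
Y \in E(s,x)(G) & \mbox{iff} & [G]Y^\flat \in \Gamma_s\\
p \in V(s,x) & \mbox{iff} & p \in \Sigma \mbox{ and } s(p)=1.
\end{array}\]
\end{definition}

\begin{lemma}
\label{lem:model}
$M$ is a model.
\end{lemma}
\begin{proof}
  The set $S$ is finite and non-empty, and each $\sim_i$ is an equivalence
  relation. Since the formulas $\phi_t$ are provably exclusive and
  exhaustive, the following are theorems:
  \[\emptyset^\flat \leftrightarrow \bot, \quad
    S^\flat \leftrightarrow \top, \quad
    (S \setminus Y)^\flat \leftrightarrow \neg Y^\flat, \quad
    (Y \cap Z)^\flat \leftrightarrow (Y^\flat \wedge Z^\flat).\]
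  By \ax{RG} the two sides of each are interchangeable under $[G]$. So
  E1--E5 for $E(s,x)$ follow from the instances of \ax{G1}--\ax{G5},
  respectively, in $\Gamma_s$. (For E4, note that $Y \subseteq Z$ means
  $Y = Y \cap Z$.) Finally, the family $E(s,x)(\emptyset)$ is finite, and
  non-empty by E2, so E6 holds.
\end{proof}

\subsection{Completeness}

The parity condition ensures that the bits held by a group $G$ reveal the
values of the formulas in $\Sigma_G$, and nothing more about the type.

\begin{lemma}[Sharing Lemma]
\label{lem:share}
Let $G$ be a group and $(s,x)$ a state. A type $t$ agrees with $s$ on
$\Sigma_G$ iff there is a state $(t,y)$ with $(s,x) \sim_G (t,y)$.
\end{lemma}
\begin{proof}
  Suppose $(s,x) \sim_G (t,y)$. For a secret $(H,\sigma)$ with
  $H \subseteq G$, the sum in (\ref{eq:share}) is the same for $x$ and for
  $y$, so $s(\sigma) = t(\sigma)$.

  Conversely, suppose $t$ agrees with $s$ on $\Sigma_G$. For each secret
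  $(H,\sigma)$ with $s(\sigma) \neq t(\sigma)$ we have $H \not\subseteq G$.
  Pick one $j \in H \setminus G$ and flip the bit $x_j(H,\sigma)$. The
  resulting assignment $y$ satisfies (\ref{eq:share}) for $t$, and
  $y_i = x_i$ for all $i \in G$.
\end{proof}

For $U \subseteq S$, let $\chi_U$ be the disjunction of the $\phi_t$ over
all states $(t,y) \in U$.

\begin{lemma}
\label{lem:class}
If $G$ is a group and $U$ is a union of $\sim_G$-classes, then $\chi_U$ is
$G$-local.
\end{lemma}
\begin{proof}
  By Lemma \ref{lem:local} we may assume that $U$ is the class of a single
  state $(s,x)$. Let $\beta$ be the part of the conjunction $\phi_s$ that
  records the values of $s$ on $\Sigma_G$. By Lemma \ref{lem:share}, a type
  $t$ occurs in $U$ iff $\vdash \phi_t \rightarrow \beta$. Hence
  $\vdash \chi_U \leftrightarrow \beta$ by (\ref{eq:dnf}). As $\beta$ is a
  Boolean combination of $G$-local formulas, Lemma \ref{lem:local} applies.
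\end{proof}

\begin{lemma}[Truth Lemma]
\label{lem:truth}
For every $\sigma \in \Sigma$ and every state $(s,x)$, we have
$M,(s,x) \models \sigma$ iff $s(\sigma)=1$.
\end{lemma}
\begin{proof}
  We use induction on $\sigma$. The atomic case holds by the definition of
  $V$, and the Boolean cases by the consistency of $\phi_s$.
  \begin{description}
  \item[case] $\sigma = [G]\psi$.
    By the induction hypothesis, $w_t \in \psi^M$ iff $t(\psi)=1$. So
    $\vdash (\psi^M)^\flat \leftrightarrow \psi$ by (\ref{eq:dnf}), and
    \ax{RG} gives
    \[\psi^M \in E(s,x)(G) \iff [G](\psi^M)^\flat \in \Gamma_s
      \iff [G]\psi \in \Gamma_s \iff s(\sigma)=1.\]

  \item[case] $\sigma = K_i\psi$, $D_G\psi$ or $C_G\psi$.
    Let $U$ be the class of $(s,x)$ under $\sim_i$, $\sim_G$ or
    $\approx_G$, respectively. We must show that $s(\sigma)=1$ iff
    $U \subseteq \psi^M$.

    Suppose $s(\sigma)=1$. By Lemma \ref{lem:share}, the value of $K_i\psi$
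    is preserved along $\sim_i$, that of $D_G\psi$ along $\sim_G$, and that
    of $C_G\psi$ along each $\sim_i$ with $i \in G$. So $t(\sigma)=1$ for
    all $(t,y) \in U$. Moreover $\vdash \sigma \rightarrow \psi$, by
    \ax{T}, by \ax{DT}, or by \ax{C2} and \ax{T}. Hence $t(\psi)=1$ for all
    $(t,y) \in U$, and $U \subseteq \psi^M$ by the induction hypothesis.

    Suppose $U \subseteq \psi^M$. The induction hypothesis gives
    $\vdash \chi_U \rightarrow \psi$. Since $(s,x) \in U$ we have
    $\vdash \phi_s \rightarrow \chi_U$, so it is enough to derive
    $\chi_U \rightarrow \sigma$. For $D_G\psi$, Lemma \ref{lem:class} gives
    $\vdash \chi_U \rightarrow D_G\chi_U$, and monotonicity gives
    $\vdash \chi_U \rightarrow D_G\psi$. The same argument with $G=\{i\}$
    works for $K_i\psi$. For $C_G\psi$, the set $U$ is a union of
    $\sim_i$-classes for each $i \in G$, so Lemma \ref{lem:class} gives
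    $\vdash \chi_U \rightarrow K_i\chi_U$ for each $i \in G$. By
    monotonicity $\vdash \chi_U \rightarrow E_G(\chi_U \wedge \psi)$, and
    \ax{RC} yields $\vdash \chi_U \rightarrow C_G\psi$.
  \end{description}
\end{proof}

\begin{theorem}
\label{th:main}
Let $L$ be $CLC$, $CLD$ or $CLCD$. Every $L$-consistent formula $\phi$ of
the language of $L$ is satisfied in a model with at most $2^{|\phi|}$
states.
\end{theorem}
\begin{proof}
  Take a type $s$ with $s(\phi)=1$. By Lemmas \ref{lem:model} and
  \ref{lem:truth}, $M$ is a model and $M,w_s \models \phi$.

  There are at most $2^{|\Sigma|}$ types. Given the type, equation
  (\ref{eq:share}) leaves $|H|-1$ bits free for each secret $(H,\sigma)$.
  Therefore
  \[\log_2|S| \;\leq\; |\Sigma| + \sum_{D_H\psi \in \Sigma}(|H|-1)
    \;\leq\; |\phi|.\]
\end{proof}

\begin{corollary}
Let $L$ be $CLC$, $CLD$ or $CLCD$. A formula of the language of $L$ is
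derivable in $L$ iff it is valid.
\end{corollary}
\begin{proof}
  One direction is Lemma \ref{lem:sound}. If $\phi$ is not derivable, then
  $\neg\phi$ is consistent, and so satisfiable by Theorem \ref{th:main}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The three completeness theorems of {\AA}gotnes and Alechina follow from one
finite construction, with the axioms and the class of models unchanged.
Distributed knowledge costs only the parity condition (\ref{eq:share}) and
Lemma \ref{lem:share}. For \acro{CLC} every secret has a single holder, so
the states are in effect just the types. For \acro{CLD} and \acro{CLCD} the
construction gives a finite model where \cite{aa11} gives a finite
pseudomodel.

The proof relies on the absence of axioms that link ability to knowledge,
since the effectivity functions are chosen without regard to the relations
$\sim_i$. We have not examined whether it can be adapted to the interaction
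axioms studied in \cite{aa19}.

\begin{thebibliography}{99}

\bibitem{aa11} T.~{\AA}gotnes and N.~Alechina.
Completeness of epistemic coalition logic with group knowledge.
arXiv:1107.0278, 2011.

\bibitem{aa19} T.~{\AA}gotnes and N.~Alechina.
Coalition logic with individual, distributed and common knowledge.
\emph{Journal of Logic and Computation}, 29(7):1041--1069, 2019.

\bibitem{bd} P.~Balbiani and H.~van Ditmarsch.
Towards dynamic distributed knowledge.
In \emph{Advances in Modal Logic}, volume 15. College Publications, 2024.

\bibitem{emm} K.~Engelhardt, R.~van der Meyden and Y.~Moses.
Knowledge and the logic of local propositions.
In \emph{Proceedings of TARK}, 1998.

\bibitem{fhmv} R.~Fagin, J.~Y. Halpern, Y.~Moses and M.~Y. Vardi.
\emph{Reasoning About Knowledge}. MIT Press, 1995.

\bibitem{gp} G.~Gargov and S.~Passy.
A note on Boolean modal logic.
In P.~Petkov, editor, \emph{Mathematical Logic}. Plenum Press, 1990.

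\bibitem{gjt} V.~Goranko, W.~Jamroga and P.~Turrini.
Strategic games and truly playable effectivity functions.
In \emph{Proceedings of AAMAS}, 2011.

\bibitem{hm} J.~Y. Halpern and Y.~Moses.
A guide to completeness and complexity for modal logics of knowledge and
belief. \emph{Artificial Intelligence}, 54(3):319--379, 1992.

\bibitem{hw} W.~van der Hoek and M.~Wooldridge.
Cooperation, knowledge, and time: Alternating-time temporal epistemic logic
and its applications. \emph{Studia Logica}, 75(1):125--157, 2003.

\bibitem{kp} D.~Kozen and R.~Parikh.
An elementary proof of the completeness of PDL.
\emph{Theoretical Computer Science}, 14(1):113--118, 1981.

\bibitem{lean} K.~Obendrauf, A.~Baanen, P.~Koopmann and V.~Stebletsova.
Lean formalization of completeness proof for coalition logic with common
knowledge. In \emph{Proceedings of ITP}, LIPIcs 309, pages 28:1--28:18,
2024.

\bibitem{pauly} M.~Pauly.
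A modal logic for coalitional power in games.
\emph{Journal of Logic and Computation}, 12(1):149--166, 2002.

\bibitem{wa13} Y.~N. W\'ang and T.~{\AA}gotnes.
Public announcement logic with distributed knowledge: expressivity,
completeness and complexity. \emph{Synthese}, 190, 2013.

\bibitem{wa20} Y.~N. W\'ang and T.~{\AA}gotnes.
Simpler completeness proofs for modal logics with intersection.
arXiv:2004.02120, 2020.

\end{thebibliography}
\end{document}
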